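# Dirac Measurements Are Not Enough: Limits of Sparse Cholesky Factorization with Derivative Measurements on Inhomogeneous Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process solvers for PDEs lead to dense $N\times N$ kernel matrices built from point values and derivatives. Chen, Owhadi and Schäfer proved that their inverses have approximate Cholesky factors of near-linear size when every point carries a Dirac measurement and the points are homogeneously scattered. We keep the Dirac measurements and relax homogeneity. As in their theory, the kernels are Green functions of local operators on $H_0^s(\Omega)$, $\Omega\subset\mathbb R^d$. We assume $d\ge2$ and $\nu=s-d/2>2$.

If the fill distance is $h$ and balls of radius $h$ contain at most $m$ points, a sparsity radius $O(hm^{\nu-3/2}\log(N/\epsilon))$ for the derivative columns gives Kullback–Leibler error $\epsilon$. The exponent $\nu-3/2$ is optimal, already for the Monge–Ampère measurements on an anisotropic grid. Next, for every $\eta\in(0,1)$ and all large $s$, we construct measurements of order at most $2d+1$, on points of homogeneity at least $N^{-\eta}$, for which every factor that reduces the condition number to $N$ has $\Omega(N^{2-1/d-\eta})$ nonzeros. The factor need not be triangular. A nested dissection ordering attains the exponent $2-1/d$ as $\eta\to0$. For large $s$, the construction also simulates arbitrary polynomially conditioned sparse linear systems. For $d\ge3$, near-linear solvers for these kernel matrices would therefore solve all such systems in subquadratic time.

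## 1. Introduction

A smooth random field that is observed on a dense set of points often becomes nearly independent across large distances. This screening effect explains why many dense covariance matrices have sparse inverse factors. This paper studies its limits when derivatives of the field are observed together with its values, as happens when Gaussian processes (GPs) are used to solve PDEs.

### 1.1. The context

The GP method of [4] reduces a nonlinear PDE to the minimization of $z^T\Theta^{-1}z$ under collocation constraints. Here $\Theta=K(\boldsymbol\phi,\boldsymbol\phi)$ is the covariance matrix of $N$ Dirac and derivative measurements. Chen, Owhadi and Schäfer [5] order the Dirac measurements from coarse to fine and append the derivative measurements in any order. They obtain an $\epsilon$-accurate factorization $\Theta^{-1}\approx UU^T$ with $O(N\log^d(N/\epsilon))$ nonzeros.

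Their theorem requires a Dirac measurement at every point, and they identify this as the key condition. Its constants also depend, in an unspecified way, on the homogeneity parameter $\delta$, the ratio of the separation distance to the fill distance. This parameter tends to zero for random points and for increasingly anisotropic grids. One might expect a small $\delta$ to cost only a power such as $\delta^{-d}$, because each neighborhood contains more points. We show that this is so for measurements of order at most one, and that it fails from order two on.

### 1.2. Contributions and organization

Section 2 fixes the setting. Throughout, the kernel belongs to the class of [5], $d\ge2$, $\nu=s-d/2>2$, and every point carries a Dirac measurement.

Section 3 removes the separation assumption from the accuracy guarantee. It is replaced by a bound $m$ on the number of points in a ball whose radius is the fill distance $h$. Screening then takes place on the length $hm^{\nu-3/2}$. In particular, factors of near-linear size exist for uniformly random points.

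Section 4 shows that the exponent $\nu-3/2$ cannot be lowered. The example consists of the Monge–Ampère measurements on a tensor grid. For the running example of [5], which measures $u$ and $\Delta u$, we prove a lower bound with exponent $\nu-7/2$ when $d=3$ and $s\ge6$.

Section 5 contains the main results, which allow any ordering and any sparsity pattern. For large $s$ and $\delta\ge N^{-\eta}$, the worst-case size of the sparsest accurate factor is

$$N^{2-1/d\pm O(\eta)}.$$

The lower bound uses specially designed measurements of order at most $2d+1$. It is unconditional, and it applies even to weak preconditioners. For general algorithms we give a reduction: solving these kernel systems in time $N^{\beta}$ with $\beta<2-2/d$, for all large $s$, would solve polynomially conditioned sparse linear systems in subquadratic time.

Section 6 concludes. The proofs are in the appendices.

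### 1.3. Related work

#### 1.3.1. Fast solvers for kernel matrices

The factorization in [5] extends the Kullback–Leibler (KL) minimization of [21], which is equivalent to Vecchia's approximation. Later work selects the pattern adaptively [10], relates it to low-rank approximation [11], and lowers the cost of gradient observations [22]. To our knowledge, [5] remains the strongest accuracy guarantee of this kind for higher derivatives, and no lower bound over all orderings was known for its class of matrices. Our second ordering is a form of nested dissection [7]. The count $N^{2-1/d}$ is familiar from inverse factors of grid Laplacians [24].

#### 1.3.2. Screening effects

Stein [23] shows that screening can fail for unfavorable spectra or observation geometries. In our examples the Dirac measurements do screen, and adding derivative measurements restores long-range dependence. Our upper bound uses the subspace decomposition method of [15, 19]. For Dirac measurements alone, cutoff arguments at the scale of the fill distance are classical in spline theory; see [8]. The new ingredient is a partition of unity adapted to clustered derivative measurements.

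#### 1.3.3. Local codes and hardness of linear systems

Our main lower bound embeds a geometrically local error-correcting code in a kernel matrix. The optimal parameters of such codes over finite fields are known [3, 2, 17]. We need a numerically stable real version, which we build from Kashin's theorem [12].

Reductions from general to structured linear systems were developed by Kyng and Zhang [16]; see [1] for a recent one involving Maxwell's equations. A polynomially conditioned system with $k$ nonzeros can be solved in $\widetilde O(k^2)$ time, even counting bit operations [13]. We know of no subquadratic algorithm.

## 2. Set-up

**Kernel.** Let $\Omega\subset(0,1)^d$ be a Lipschitz domain, $d\ge2$, and let $s$ be an integer with $\nu=s-d/2>2$. Functions in $H_0^s(\Omega)$ are extended by zero. We write $|u|_{t,Q}$ for the Sobolev seminorm of order $t$ on $Q$, and omit $Q=\mathbb R^d$. The kernel $K$ is the Green function of a symmetric operator $\mathcal L:H_0^s(\Omega)\to H^{-s}(\Omega)$ with

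$$\Lambda^{-1}|u|_s^2\le\|u\|^2:=[u,\mathcal Lu]\le\Lambda|u|_s^2. \tag{2.1}$$

We assume locality: $[u,\mathcal Lv]=0$ when $u$ and $v$ have disjoint supports. This is Assumption 1 of [5]. Constants $c,C>0$ depend only on $d,s,\Lambda$, unless stated otherwise.

**Physical points.** A finite set $X\subset\Omega$ has fill distance and homogeneity parameter

$$h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X\cup\partial\Omega),\qquad \delta=h_X^{-1}\min_{x\ne y\in X}\operatorname{dist}(x,\{y\}\cup\partial\Omega).$$

We call $X$ an *$(h,m)$-set* if $h_X\le h$ and every closed ball of radius $h$ contains at most $m$ points of $X$. By ball packing, one can always take $h=h_X$ and $m=C(1+1/\delta)^d$.

**Measurements.** A measurement at $x$ is a functional $u\mapsto\sum_{|\beta|\le J}a_\beta D^\beta u(x)$ with $J<\nu$. This is the general form in [5, Remark 2.1]; the theorems there are stated for single derivatives $D^\beta$. A family $\boldsymbol\phi=(\phi_1,\dots,\phi_N)$ of measurements at points of $X$ is *admissible* if it is linearly independent and contains the Dirac measurement at every point of $X$.

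We call $\boldsymbol\phi(u)\in\mathbb R^N$ the *data* of $u$ and set $\Theta=K(\boldsymbol\phi,\boldsymbol\phi)$. We use the standard identities

$$y^T\Theta^{-1}y=\min_{\boldsymbol\phi(u)=y}\|u\|^2,\qquad |\alpha|_\Theta:=(\alpha^T\Theta\alpha)^{1/2}=\sup_u\frac{\alpha^T\boldsymbol\phi(u)}{\|u\|}. \tag{2.2}$$

For a family $\Psi$ of measurements with annihilator $\Psi^\perp\subset H_0^s(\Omega)$, the conditional variance under the GP is

$$\operatorname{Var}(\phi\mid\Psi)=\sup_{u\in\Psi^\perp}\phi(u)^2/\|u\|^2.$$

**KL minimization.** Fix an ordering and sets $s_j\subset\{1,\dots,j\}$ containing $j$. Among upper triangular matrices with these column supports, the error

$$\operatorname{KL}(U):=\operatorname{KL}\big(\mathcal N(0,\Theta)\,\|\,\mathcal N(0,(UU^T)^{-1})\big)$$

is minimized by

$$U_{s_j,j}=\Theta_{s_j,s_j}^{-1}e\big/\big(e^T\Theta_{s_j,s_j}^{-1}e\big)^{1/2}, \tag{2.3}$$

where $e$ is the last coordinate vector [21, 5]. For this factor $\operatorname{tr}(U^T\Theta U)=N$, so

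$$\operatorname{KL}(U)=\frac12\sum_j\log\frac{\operatorname{Var}(\phi_j\mid\phi_i,\ i\in s_j\setminus\{j\})}{\operatorname{Var}(\phi_j\mid\phi_i,\ i<j)}. \tag{2.4}$$

For $B\succ0$, let $\operatorname{cond}(B\Theta)$ be the ratio of the extreme eigenvalues of $B\Theta$. Since $2\operatorname{KL}(U)=\sum(\lambda-1-\log\lambda)$ over the eigenvalues of $UU^T\Theta$, the bound $\operatorname{KL}(U)\le1$ implies $\operatorname{cond}(UU^T\Theta)\le C$.

## 3. Sparse Cholesky factorization without homogeneity

### 3.1. Reordering and sparsity pattern

Let $X$ be an $(h,m)$-set with $h\le1$, and put $\gamma=m^{\nu-3/2}$. As in [5], the Dirac measurements come first, in maximin order. Thus the $j$th point is the one farthest from $\partial\Omega$ and the earlier points, and $l_j$ denotes its distance from them.

For a parameter $\rho\ge1$, a Dirac column keeps the earlier measurements within distance $\rho(l_j+h)$. A derivative column keeps those within distance $\rho\gamma h$.

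### 3.2. Theory

**Theorem 3.1.** *Let $\boldsymbol\phi$ be admissible on an $(h,m)$-set with $h\le1$. Let $0<\epsilon<1/2$ and $\rho=C\log(N/\epsilon)$, with $C$ sufficiently large.*

*(a) For every order of the derivative measurements, the factor (2.3) with the above pattern satisfies*

$$\operatorname{KL}(U)\le\epsilon,\qquad\operatorname{nnz}(U)\le CNm\,\gamma^d\rho^d.$$

*(b) There are an order of the derivative measurements and a pattern for which*

$$\operatorname{KL}(U)\le\epsilon,\qquad\operatorname{nnz}(U)\le CNm\,\min(\gamma,1/h)^{d-1}\rho^d.$$

*One may replace $\gamma$ by $1$ if, at each point, the measurements either have order at most one or span all derivatives up to some order.*

The proof is in Appendix A. Multiplying by a smooth cutoff preserves the condition $u(x)=0$. It does not preserve the pair of conditions $u(x)=\Delta u(x)=0$. We use cutoffs that are constant near every point, and show that they increase norms by at most $C\gamma$. In (b), the derivative measurements near separating hyperplanes come last. The Dirac measurements in these separators then screen on the short length $h$.

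**Remark 3.2.** For $\delta$ bounded below, (a) recovers the size bound of [5]. For $M$ independent uniform points, $\delta$ tends to zero polynomially. However, Chernoff's inequality and a union bound show that they form an $(h,m)$-set with probability at least $1-1/M$, where $h=O((\log M/M)^{1/d})$ and $m=O(\log M)$, with constants depending on $\Omega$. Every column in (a) then has polylogarithmic size, so evaluating (2.3) has near-linear cost. ◊

## 4. Lower bounds on the sparsity radius

In this section $\Omega=(0,1)^d$, and $1/h\ge2$ and $m\ge8ds$ are integers. Both point sets below are $(Ch,Cm)$-sets with $\delta\asymp1/m$.

### 4.1. The Monge–Ampère case

The equation $\det D^2u=f$ leads to measuring $u$ and all its second derivatives. We take these measurements on the grid

$$X=\big(\tfrac hm\mathbb Z\times h\mathbb Z^{d-1}\big)\cap\Omega,\qquad\text{and set }\ \gamma_*=m^{\nu-3/2}.$$

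The dense samples of $\partial_1\partial_2u$ nearly determine the increments of $\partial_2u$ along a grid line. They leave an additive constant undetermined, and this constant carries information along the line.

### 4.2. The nonlinear elliptic PDE case

The equation $-\Delta u+\tau(u)=f$ leads to measuring $u$ and $\Delta u$. Let $d=3$, $s\ge6$ and $\mathbf e(t)=(\cos t,\sin t)$. We take these measurements at the points

$$h\big(a+\tfrac im\mathbf e(t),\,t\big),\qquad h\big(a+\tfrac im\mathbf e(t+\tfrac\pi2),\,t\big),$$

where $a\in\{1,\dots,1/h-1\}^2$, $t\in\frac1m\mathbb Z\cap(0,1/h)$ and $0\le i\le s$. We set $\gamma_*=m^{\nu-7/2}$.

Around each vertical axis, the points lie on two orthogonal helicoids. If $u$ and $\Delta u$ vanish on both, the twist forces a mixed second derivative of $u$ to be constant along the axis. A similar obstruction underlies Dupin's theorem on triply orthogonal surfaces.

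### 4.3. Theory

**Theorem 4.1.** *Consider either example, with any kernel from Section 2. Let $R\ge h$. Suppose $B\succ0$ satisfies $B_{ij}=0$ whenever $\phi_i$ and $\phi_j$ are derivative measurements more than $R$ apart. Then*

$$\operatorname{cond}(B\Theta)\ge c\left(\frac{\min(\gamma_*h,1)}{R}\right)^2.$$

The proof is in Appendix B. If the Dirac measurements come first and the derivative columns of $U$ have radius $R/2$, the theorem applies to $B=UU^T$. Hence $\operatorname{KL}(U)\le1$ requires $R\ge c\min(\gamma_*h,1)$. The exponent $\nu-3/2$ in the radius of Theorem 3.1(a) is therefore optimal for all $d\ge2$ and $\nu>2$.

For example, take the Monge–Ampère case with $d=2$ and $s=6$. An aspect ratio $m\asymp N^{1/8}$ already forces a radius comparable to the size of the domain.

## 5. The general case

Theorem 4.1 concerns patterns defined by distance. We now allow arbitrary factors, and then arbitrary algorithms. We keep $\Omega=(0,1)^d$ and any kernel from Section 2.

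For integers $1/h\ge2$ and $m\ge2s$, let $X_{h,m}$ consist of the points of $\frac hm\mathbb Z^d\cap\Omega$ that lie on edges of the lattice $h\mathbb Z^d$. This is a $(Ch,Cm)$-set with $\delta\asymp1/m$. Every admissible family on it has $N\asymp mh^{-d}$.

### 5.1. Arbitrary sparse factors

**Theorem 5.1.** *Let $\nu>2d+1$, $\kappa\ge1$ and $\Gamma=m^{\nu-2d-1/2}$. There is an admissible family of order at most $2d+1$ on $X_{h,m}$ such that every real matrix $F$ with $N$ rows and $\operatorname{cond}(FF^T\Theta)\le\kappa$ satisfies*

$$\operatorname{nnz}(F)\ge c\,\frac Nm\,\min\Big(\frac\Gamma{\sqrt\kappa},\frac1h\Big)^{d-1}.$$

The matrix $F$ may have any number of columns. For bounded $\kappa$, the bound agrees with Theorem 3.1(b) up to logarithms and a power of $m$ that depends only on $d$. This identifies the worst-case exponent.

**Corollary 5.2.** *Let $0<\eta<1$.*

*(a) Suppose $\nu\ge2d+1+\frac{d+2}{2\eta}$. For arbitrarily large $N$ there are admissible families of order at most $2d+1$, with $\delta\ge N^{-\eta}$, such that*

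$$\operatorname{cond}(FF^T\Theta)\le N\quad\Longrightarrow\quad\operatorname{nnz}(F)\ge cN^{2-1/d-\eta}.$$

*(b) For every $\nu>2$ and $0<\epsilon<1/2$, every admissible family with $\delta\ge N^{-\eta}$ has an ordering and a triangular factor with*

$$\operatorname{KL}(U)\le\epsilon,\qquad\operatorname{nnz}(U)\le CN^{2-1/d+d\eta}\log^d(N/\epsilon).$$

The proofs are in Appendix C. Each lattice cube holds one hidden number, which the Dirac measurements cannot see. Derivative measurements on its edges carry this number to its vertices. At each vertex we measure a prescribed combination of the adjacent hidden numbers.

In this way we make $\Theta^{-1}$ very large on the null space of a chosen local matrix and moderate on its row space. We choose a null space of dimension $\asymp h^{-(d-1)}$ whose vectors are all far from sparse. Any factor must then contain that many dense columns.

**Remark 5.3.** The obstruction comes from the choice of derivatives. On the same points, Theorem 3.1 gives $O(N^{1+\eta}\log^d(N/\epsilon))$ nonzeros for the Dirac measurements alone. It gives the same bound if *all* derivatives up to order $2d+1$ are measured. By (2.2), adding unconstrained measurements does not change the solution of the GP optimization problem. So the missing derivatives should be included when the points are inhomogeneous. This makes the enlarged loss cheap to evaluate, although it does not provide a solver for the original matrix $\Theta$. ◊

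### 5.2. Arbitrary solvers

We count exact arithmetic operations.

**Theorem 5.4.** *Let $0<\eta<1$, $a\ge1$ and $\nu\ge2d+1+(6a+18)/\eta$, and let $k$ be sufficiently large. Let $A$ be an invertible matrix with at most $k$ nonzeros, all of modulus at most one. Suppose $\|A^{-1}\|\le k^a$ and $|b|\le1$.*

*In $O(k^{d/(d-1)+\eta})$ operations one can construct an admissible family of order at most $2d+1$, with $N\le k^{d/(d-1)+\eta}$ and $\delta\ge N^{-\eta}$, and a coordinate vector $y$, with the following property. From any $\alpha$ such that*

$$|\alpha-\Theta^{-1}y|_\Theta\le\tfrac12|\Theta^{-1}y|_\Theta, \tag{5.1}$$

*one obtains in $O(k)$ operations a vector $x$ with $|x-A^{-1}b|\le k^{-a}$.*

The proof is in Appendix C.4. Suppose that, for some kernel of each large order $s$, (5.1) can be achieved in $O(N^\beta)$ operations on these families. Then the systems $Ax=b$ above can be solved in $O(k^{\beta(d/(d-1)+\eta)})$ operations. For small $\eta$ this is subquadratic whenever $\beta<2-2/d$. In three dimensions, near-linear kernel solvers would give an exponent arbitrarily close to $3/2$.

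## 6. Conclusions

Dirac measurements at every point do not by themselves ensure a sparse inverse factor. The separation assumption of [5] can be dropped when the number of points per ball of radius $h$ is polylogarithmic. For smooth kernels, it cannot be replaced by a small polynomial bound on that number. The worst-case screening length is $hm^{\nu-3/2}$, and the worst-case size of the best factor approaches $N^{2-1/d}$.

Our bounds for arbitrary factors and solvers use designed measurements and large $s$. We do not know whether they hold for the measurements of a fixed classical PDE. The exact screening exponent for the pair $(u,\Delta u)$ also remains open.

## References

[1] Y. Augenstein. Maxwell's equations are universal for sparse linear algebra. arXiv:2610.38913, 2026.

[2] N. Baspin. On combinatorial structures in linear codes. arXiv preprint, 2023.

[3] S. Bravyi, D. Poulin, B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Phys. Rev. Lett.* 104, 2010.

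[4] Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.* 447, 2021.

[5] Y. Chen, H. Owhadi, F. Schäfer. Sparse Cholesky factorization for solving nonlinear PDEs via Gaussian processes. arXiv:2304.01294.

[6] J. Duchon. Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines. *RAIRO Anal. Numér.* 12, 1978.

[7] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.

[8] T. Hangelbroek, F. J. Narcowich, J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 2010.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[10] S. Huan, J. Guinness, M. Katzfuss, H. Owhadi, F. Schäfer. Sparse inverse Cholesky factorization of dense kernel matrices by greedy conditional selection. arXiv:2307.11648.

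[11] E. Kaminetz, R. J. Webber. Everything is Vecchia: unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709, 2026.

[12] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[13] J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

[14] D. E. Knuth. *The Art of Computer Programming*, vol. 3, 2nd ed. Addison-Wesley, 1998.

[15] R. Kornhuber, D. Peterseim, H. Yserentant. An analysis of a class of variational multiscale methods based on subspace decomposition. *Math. Comp.* 87, 2018.

[16] R. Kyng, P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.

[17] T.-C. Lin, A. Wills, M.-H. Hsieh. Optimal geometrically local quantum and classical codes from subdivision. arXiv:2309.16104.

[18] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

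[19] H. Owhadi, C. Scovel. *Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization*. Cambridge University Press, 2019.

[20] A. H. Sameh, D. J. Kuck. On stable parallel linear system solvers. *J. ACM* 25, 1978.

[21] F. Schäfer, M. Katzfuss, H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43, 2021.

[22] H. Seung, M. Katzfuss. Scalable derivative Gaussian processes via exact gradient reduction. arXiv:2606.02909, 2026.

[23] M. L. Stein. When does the screening effect hold? *Ann. Statist.* 39, 2011.

[24] H. M. Tufo, P. F. Fischer. Fast parallel direct solvers for coarse grid problems. *J. Parallel Distrib. Comput.* 61, 2001.

## Appendix A. Proof of the upper bounds

Dilating $\Omega$ and multiplying $\mathcal L$ by a suitable constant preserves (2.1) with the same $\Lambda$. It also preserves variance ratios and the attainable condition numbers and sparsity. We use this to pass to units in which $h=1$.

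We need the standard inequality for functions with scattered zeros [6, 18]. There is $r_0\ge\sqrt d+4$, depending only on $d$ and $s$, with the following property. If $B$ is a ball of radius $r_0$ and $v\in H^s(B)$ has a zero in every closed unit ball contained in $B$, then

$$\|v\|_{H^s(B)}\le C|v|_{s,B}. \tag{A.1}$$

Rescaling and summing over balls gives

$$\|v\|_{H^s(\mathbb R^d)}\le C|v|_s\qquad\text{if }v\in H^s(\mathbb R^d)\text{ vanishes on }\mathbb Z^d. \tag{A.2}$$

### A.1. A partition of unity adapted to the points

**Lemma A.1.** *Let the finite set $Z$ have at most $m$ points in every closed unit ball. There is a smooth partition of unity $(\theta_z)_{z\in\mathbb Z^d}$ such that $\theta_z$ is supported in $B(z,\sqrt d+2)$, is constant near each point of $Z$, and satisfies*

$$|\theta_zv|_s\le Cm^{\nu-3/2}\|v\|_{H^s(B(z,r_0))}$$

*for all $v\in H^s(\mathbb R^d)$ vanishing on $Z$.*

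*Proof.* Let $q=c/m\le1/4$. Let $G_z$ be the set of $t\in[\sqrt d,\sqrt d+1]$ such that $\big|t-|x-z|\big|>q$ for all $x\in Z$. Only $Cm$ points are relevant, so $G_z$ has measure at least $1/2$ if $c$ is small. Define

$$\chi_z(x)=\operatorname{meas}\big(G_z\cap[\,|x-z|,\infty)\big).$$

This function is $1$-Lipschitz. It is at least $1/2$ on $B(z,\sqrt d)$, vanishes outside $B(z,\sqrt d+1)$, and is constant on $B(x,q)$ for every $x\in Z$.

We smooth it at the variable scale $\varrho(x)=\min(1,\max(q,\operatorname{dist}(x,Z)))$. Since $\varrho$ is positive and $1$-Lipschitz, there is a locally finite Whitney partition of unity $(\omega_i)$ with bounded overlap, $\operatorname{supp}\omega_i\subset B(y_i,\varrho(y_i)/8)$ and $|D^k\omega_i|\le C\varrho^{-k}$; see [9, §1.4]. Put $\tilde\chi_z=\sum_i\chi_z(y_i)\omega_i$. Then $|\tilde\chi_z-\chi_z|\le1/8$, and for $1\le k\le s$,

$$|D^k\tilde\chi_z(x)|=\Big|\sum_i(\chi_z(y_i)-\chi_z(x))D^k\omega_i(x)\Big|\le C\varrho(x)^{1-k}.$$

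If $x\in Z\cap\operatorname{supp}\omega_i$, then $|y_i-x|\le(q+|y_i-x|)/8$, so $y_i\in B(x,q)$. Hence $\tilde\chi_z$ is constant near $x$.

Set $\theta_z=\tilde\chi_z/\sum_{z'}\tilde\chi_{z'}$. The denominator is at least $3/8$ and $\varrho\le1$, so $|D^k\theta_z|\le C\varrho^{1-k}$ for $1\le k\le s$.

Normalize $\|v\|_{H^s(B(z,r_0))}=1$. Leibniz's rule gives

$$|\theta_zv|_s^2\le C+C\sum_{t<s}\int_{B(z,\sqrt d+2)}\varrho^{2(1-s+t)}|D^tv|^2. \tag{A.3}$$

The region $\varrho\ge1/2$ contributes at most $C$. The rest is covered by the sets $\bar B(x,r)\cap\{\varrho\ge r/2\}$, where $r=2^jq\le1$, $j\ge0$, and $x$ ranges over the at most $Cm$ points of $Z\cap B(z,\sqrt d+3)$.

For such $x$ we have $v(x)=0$, and $|\nabla v|\le C$ on $B(x,1)$ by Sobolev embedding. Thus $|v|_{0,B(x,r)}\le Cr^{1+d/2}$. Interpolation gives

$$|v|_{t,B(x,r)}\le C\big(r^{-t}|v|_{0,B(x,r)}+r^{s-t}\big)\le Cr^{1+d/2-t}.$$

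Each pair $(x,r)$ therefore contributes at most $Cr^{4-2\nu}$ to (A.3). Since $\nu>2$, the total is at most $Cmq^{4-2\nu}\le Cm^{2\nu-3}$. ∎

### A.2. Localization of conditional variances

**Proposition A.2.** *Let $\Psi$ be admissible on an $(h,m)$-set $Z$. Let $\mathsf D$ be compact, $r(x)=\operatorname{dist}(x,\mathsf D)$, and let $\phi$ be a measurement at a point of $\mathsf D$. Let $\Psi_R$ consist of the members of $\Psi$ located in $\{r\le R\}$. Then, with $\gamma=m^{\nu-3/2}$,*

$$\operatorname{Var}(\phi\mid\Psi)\ge\big(1-Ce^{-cR/(\gamma h)}\big)\operatorname{Var}(\phi\mid\Psi_R).$$

*One may take $\gamma=1$ if, at each point of $Z\cap\{0<r\le R\}$, the measurements have order at most one or span all derivatives up to some order.*

*Proof.* Take $h=1$. We may assume $R>4r_0$. Let $V=\Psi_R^\perp$ and $\mathcal Z=\{z\in\mathbb Z^d:r_0<r(z)<R-r_0\}$. For $v\in V$ and $z\in\mathcal Z$, apply (A.1) and Lemma A.1 with the point set $Z\cap\{r\le R\}$. We obtain

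$$\theta_zv\in V,\qquad|\theta_zv|_s\le C\gamma|v|_{s,B(z,r_0)}. \tag{A.4}$$

Under the additional hypothesis, use instead a fixed smooth partition of unity with the same supports. Leibniz's rule shows that it preserves the constraints, so (A.4) holds with $\gamma=1$.

Write $v=v_{\rm in}+\sum_{z\in\mathcal Z}\theta_zv+v_{\rm out}$, where $v_{\rm in}$ collects the terms with $r(z)\le r_0$ and $v_{\rm out}$ those with $r(z)\ge R-r_0$. Their sum lies in $V$ and has norm at most $C\gamma\|v\|$, by (A.4) and bounded overlap. They have disjoint supports, so each has these two properties separately.

Consider the subspaces of $V$ consisting of functions supported in

$$\{r\le2r_0\},\qquad\bar B(z,r_0)\quad(z\in\mathcal Z),\qquad\{r\ge R-2r_0\}.$$

Let $P$ be the sum of the orthogonal projections onto them, in the energy inner product. We have decomposed each $v\in V$ into pieces from these subspaces whose squared norms sum to at most $C\gamma^2\|v\|^2$. By Cauchy–Schwarz, $P\succeq c\gamma^{-2}$. By locality, the subspaces split into boundedly many classes of mutually orthogonal subspaces, so $P\preceq C$.

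Let $g\in V$ represent $\phi$, so that $\|g\|^2=\operatorname{Var}(\phi\mid\Psi_R)$. Only the first subspace contributes to $Pg$. By locality and induction, $P^kg$ is supported in $\{r\le2r_0k\}$ whenever $k\ge1$ and $2r_0k<R$.

Take the largest such $k$. Chebyshev approximation gives a polynomial $p$ of degree $k$ with $p(0)=0$ and $|1-p|\le2e^{-ck/\gamma}$ on the spectrum of $P$. The function $p(P)g$ lies in $V$ and is supported in $\{r<R\}$, so it lies in $\Psi^\perp$. Consequently,

$$\operatorname{Var}(\phi\mid\Psi)=\|g\|^2-\operatorname{dist}(g,\Psi^\perp)^2\ge(1-4e^{-2ck/\gamma})\|g\|^2.\qquad∎$$

### A.3. Proof of Theorem 3.1

For each column $j$, we apply Proposition A.2 with $\Psi$ equal to the earlier measurements. If $R$ is $\rho$ times the decay length in that proposition, the $j$th term of (2.4) is at most $\epsilon/N$. Note that each point carries at most $C$ measurements.

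*Dirac columns.* The earlier points have fill distance at most $l_j+h$. Use this in place of $h$, take $\gamma=1$, and let $\mathsf D$ be the current point. If $l_j\ge h$, the earlier points are $l_j$-separated and the column has at most $C\rho^d$ entries. Otherwise it has at most $Cm\rho^d$ entries.

*Derivative columns in (a).* All Dirac measurements are present. Let $\mathsf D$ be the current point and $R=\rho\gamma h$. The column has at most $Cm(\rho\gamma)^d$ entries.

*Derivative columns in (b).* Let $w=\rho h$, and let $k_*\ge0$ be minimal with $2^{k_*}\ge\min(\gamma,1/h)$. Choose $a$ uniformly in $[0,2^{k_*}w)^d$ and set

$$\mathcal H_k=\bigcup_{i=1}^d\{x:x_i\in a_i+2^kw\mathbb Z\}.$$

The *level* of $x$ is the largest $k\le k_*$ with $\operatorname{dist}(x,\mathcal H_k)\le w$. Order the derivative measurements by increasing level.

At level $k_*$, use the pattern from (a). At level $k<k_*$, let $Q$ be the cell of $\mathcal H_{k+1}$ containing the current point, and put $\mathsf D=\{x\in Q:\operatorname{dist}(x,\partial Q)\ge w\}$. Every point with $0<\operatorname{dist}(x,\mathsf D)\le w$ has level greater than $k$. It therefore carries no earlier derivative measurement. Proposition A.2 applies with $\gamma=1$ and $R=w$, and we keep the earlier measurements within distance $w$ of $\mathsf D$.

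In both cases a column of level $k$ has at most $Cm(2^k\rho)^d$ entries. A given point has level $k$ with probability at most $2d\,2^{-k}$. The expected number of nonzeros is thus at most

$$CNm\rho^d\sum_{k\le k_*}2^{k(d-1)}\le CNm\rho^d\min(\gamma,1/h)^{d-1}.$$

Some shift $a$ attains this bound. The last assertion of the theorem follows from the last assertion of Proposition A.2. ∎

## Appendix B. Proof of the lower bound on the radius

### B.1. Sampling on a segment

**Lemma B.1.** *Let $\sigma$ be an integer with $d/2<\sigma\le s$. Let $Q$ be a cube of side $sq$, and let $p_0,\dots,p_s$ be the points with spacing $q$ on an edge $e$ of direction $\tau$. For $g\in H^\sigma(Q)$ and $0\le k<\sigma-d/2$,*

$$\sup_e|\partial_\tau^kg|\le Cq^{-k}\big(\max_i|g(p_i)|+q^{\sigma-d/2}|g|_{\sigma,Q}\big).$$

*Proof.* Scale to $q=1$. By the Bramble–Hilbert lemma and Sobolev embedding, some polynomial of degree less than $\sigma$ is within $C|g|_{\sigma,Q}$ of $g$ in $C^k(Q)$. Its restriction to $e$ is controlled by its values at the $p_i$. ∎

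Now let $e$ be a unit segment with points $p_0,\dots,p_m$ at spacing $q=1/m$. Cover it by edges of at most $m$ such cubes, with overlap at most two, all contained in a set $Q$. Summation and Cauchy–Schwarz give

$$\int_e|g|\le Cq\sum_j|g(p_j)|+Cq^{\sigma-d/2+1/2}|g|_{\sigma,Q}. \tag{B.1}$$

### B.2. A conserved quantity

Scale to $h=1$, so that $\Omega=(0,n_0)^d$, where $n_0$ is the original $1/h$. Fix one densely sampled line in Section 4.1, or one axis in Section 4.2. Let $t$ be the coordinate along it and $\xi\in\mathbb R^{d-1}$ the transverse coordinate. In the second case, $\xi$ is taken in the rotating frame $\mathbf e(t),\mathbf e(t+\pi/2)$. Write $\partial_i=\partial/\partial\xi_i$ and $Q_k=\{k\le t\le k+1,\ |\xi|\le1/2\}$. The change of variables preserves $H^s(Q_k)$ norms up to uniform constants.

**Lemma B.2.** *There are a smooth function $\Pi(\xi)$ supported in $|\xi|<1/2$ and a differential operator $T$, evaluated on the line $\xi=0$, with the following properties.*

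1. *The Dirac data of $\Pi(\xi)\varphi(t)$ vanish. Each derivative datum at height $t$ is a fixed multiple of $\varphi'(t)$.*
2. *$T(\Pi\varphi)=\varphi$, and $|Tv(k)|\le C\|v\|_{H^s(Q_k)}$.*
3. *If $1\le k\le n_0-2$ and all data of $v\in H^s(Q_k)$ in $Q_k$ vanish, then*
$$|Tv(k+1)-Tv(k)|\le C\gamma_*^{-1}\|v\|_{H^s(Q_k)}.$$

*Proof.* Let $\zeta(\xi)$ be a smooth cutoff supported in $|\xi|<1/2$ and equal to one on $|\xi|\le1/4$.

*The Monge–Ampère case.* Take $\Pi=\xi_1\zeta$ and $T=\partial_1$. The only second derivative of $\Pi\varphi$ that can be nonzero on the line is $\partial_t\partial_1(\Pi\varphi)=\varphi'$. Property 2 follows from Sobolev embedding. Property 3 is (B.1) with $g=\partial_t\partial_1v$ and $\sigma=s-2$.

*The elliptic case.* Put $\partial_\theta=\xi_1\partial_2-\xi_2\partial_1$ and $\Box=\partial_1^2-\partial_2^2$. In the rotating frame,

$$\Delta=\partial_1^2+\partial_2^2+(\partial_t-\partial_\theta)^2.$$

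Take $\Pi=\xi_1\xi_2\zeta$ and $T=\partial_1\partial_2-\frac18\partial_t\Box$. The sample points near the axis satisfy $\xi_1\xi_2=0$, and

$$\Delta(\xi_1\xi_2\varphi)=\xi_1\xi_2(\varphi''-4\varphi)-2(\xi_1^2-\xi_2^2)\varphi'.$$

This gives property 1. Property 2 follows from $\Box(\xi_1\xi_2)=0$ and Sobolev embedding.

On the axis, $\Box\partial_\theta v=4\partial_1\partial_2v$ and $\Box\partial_\theta^2v=-4\Box v$. Applying $\Box$ to $\Delta v$ therefore gives

$$8\,\partial_tTv=\partial_1^4v-\partial_2^4v-4\Box v-\Box\Delta v\qquad\text{at }\xi=0. \tag{B.2}$$

The right side involves only derivatives of $v$ and $\Delta v$ along the two sampled arms.

For a sample height $t_j\in[k,k+1]$, choose a cube $Q^j\subset Q_k$ of side $sq$ that has both arms as edges. Apply Lemma B.1 to $v$ with $\sigma=s$, and to $\Delta v$ with $\sigma=s-2$. Since $\nu>4$, (B.2) yields

$$|\partial_tTv(t_j)|\le Cq^{\nu-4}\|v\|_{H^s(Q^j)}.$$

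The cubes $Q^j$ have bounded overlap. Now (B.1), with $g=\partial_tTv$ and $\sigma=s-4$, gives

$$\int_k^{k+1}|\partial_tTv|\,dt\le Cq^{\nu-7/2}\|v\|_{H^s(Q_k)}.\qquad∎$$

### B.3. Proof of Theorem 4.1

In the scaled units $R\ge1$. Put $n=\frac12\min(\gamma_*,n_0)$. We may assume that $n/R$ exceeds a large constant, since otherwise there is nothing to prove. Normalize $B$ so that $\Theta^{-1}\preceq B\preceq\kappa\Theta^{-1}$ with $\kappa=\operatorname{cond}(B\Theta)$.

By property 1, the data of $\Pi\varphi$ have the form $Y(\varphi')$, where $Y$ is a linear map that samples its argument and multiplies by fixed weights. Choose $\beta\in C_c^\infty(-1,1)$ whose integer translates sum to one, and define

$$g_k(t)=\beta(t/R-k),\qquad y_k=Y(g_k),\qquad y=\sum_{2\le k\le n/R}y_k.$$

*Upper bound.* For these $k$, we have $g_k-g_{k+3}=\varphi'$, where $\varphi$ is supported in an interval of length $5R$ inside $(0,n_0)$. Moreover $|\varphi|\le CR$, and its derivatives are bounded. Thus $\|\Pi\varphi\|^2\le CR^3$.

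The hypothesis on $B$ gives $y_k^TBy_l=0$ for $|k-l|\ge3$. By (2.2),

$$y_k^TBy_k\le(y_k-y_{k+3})^TB(y_k-y_{k+3})\le C\kappa R^3.$$

Hence $y^TBy\le5\sum_ky_k^TBy_k\le C\kappa nR^2$.

*Lower bound.* Let $u$ have data $y$, and put $a_k=\|u\|_{H^s(Q_k)}$. Since $u$ vanishes on $\mathbb Z^d$, (A.2) gives $\sum a_k^2\le C\|u\|^2$.

The sum of the $g_k$ defining $y$ equals one on $[n/4,3n/4]$. If $[k,k+1]$ lies in this interval, then $u-(t-k)\Pi$ has zero data in $Q_k$. Properties 2 and 3 give

$$|Tu(k+1)-Tu(k)-1|\le C\gamma_*^{-1}(a_k+1).$$

Choose integers $k_0\in[n/4,3n/8]$ and $k_1\in[5n/8,3n/4]$ with $a_{k_0},a_{k_1}\le C\|u\|/\sqrt n$. Summing over $k_0\le k<k_1$ and using $n\le\gamma_*$, we get

$$\frac n4\le\frac{C\|u\|}{\sqrt n}+\frac C{\gamma_*}\big(\sqrt n\,\|u\|+n\big)\le\frac{C\|u\|}{\sqrt n}+C.$$

Therefore $y^TBy\ge y^T\Theta^{-1}y\ge cn^3$. Comparing the two bounds gives $\kappa\ge c(n/R)^2$. ∎

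## Appendix C. Proofs of the general lower bounds

We again scale to $h=1$ and $\Omega=(0,n_0)^d$. Here $Q_k=k+[0,1]^d$ for $k\in\mathbb Z^d$.

### C.1. Simulating a local matrix

**Lemma C.1.** *There are $f\in C^{s+2}(\mathbb R)$, supported in $[-\frac14,\frac54]$ with $f(0)=f(1)=0$, and a differential operator $T$ of order at most two with $C^s$ coefficients on $[0,1]$, such that*

$$Tf=1,\qquad T[f(\cdot+1)]=T[f(\cdot-1)]=0\qquad\text{on }[0,1].$$

*The coefficients can be taken piecewise rational.*

*Proof.* Let $S=s+3$ and $\omega(x)=(\frac14-x)_+^S$. Set $f(x)=x^2\omega(-x)$ for $x\le\frac13$, and $f(x)=(1-x)\omega(x-1)$ for $x\ge\frac23$. In between, join them by a positive piecewise polynomial so that $f\in C^{s+2}$.

On $[0,1]$, the two translates are supported in $[0,\frac14]$ and $[\frac34,1]$. So near any $x_0\in[0,1]$ at most one of them, call it $g$, is present. It suffices to construct $T$ near each $x_0$, because the local operators can be combined by a piecewise polynomial $C^s$ partition of unity.

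If $\frac14<x_0<\frac34$, take $Tu=u/f$.

If $x_0\in\{\frac14,\frac34\}$, then $g=p(x)(\pm(x-x_0))_+^S$ near $x_0$, for a polynomial $p$ with $p(x_0)\ne0$. The operator

$$T_0u=(x-x_0)u'-\big(S+(x-x_0)p'/p\big)u$$

annihilates $g$, and $T_0f(x_0)=-Sf(x_0)\ne0$. Take $Tu=T_0u/T_0f$.

At the remaining points, we claim that $(f,f',f'')$ and $(g,g',g'')$ are linearly independent. Cramer's rule then gives $T$. At $0$ and $1$, one function has a simple zero and the other a double zero, so the claim holds. Elsewhere, dependence would make the first two derivatives of $\log|g/f|$ vanish. On $(0,\frac14)$, and on $(\frac34,1)$ with $t=1-x$, this function equals respectively

$$-\log x+S\log\frac{1/4-x}{1/4+x}\qquad\text{and}\qquad\log t+S\log\frac{1/4-t}{1/4+t}.$$

The first has a negative first derivative, and the second has a negative second derivative. ∎

We call a matrix $H$ *local* if it has the following properties:

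- Its rows are indexed by distinct cubes $Q_k\subset\Omega$, and its columns by distinct lattice points.
- $|H_{kp}|\le1$, and $H_{kp}=0$ unless $p$ is a vertex of $Q_k$.
- No column is zero.

**Proposition C.2.** *Let $\nu>2d+1$ and let $H$ be local. There is an admissible family of order at most $2d+1$ on $X_{h,m}$, with a subfamily $E$ indexed by the columns of $H$, such that the following hold.*

*(i) For every vector $w$, some $u$ with $\|u\|\le C|w|$ has data $H^Tw$ on $E$ and zero data off $E$.*

*(ii) If $u$ has data $y$ on $E$ and zero data off $E$, then $\operatorname{dist}(y,\operatorname{ran}H^T)\le C\Gamma^{-1}\|u\|$.*

*Proof.* For each row $k$, let $\psi_k(x)=\prod_if(x_i-k_i)$. Let $T_k$ be the tensor product of the corresponding translates of $T$. It has order at most $2d$, and

$$T_k\psi_l=\delta_{kl}\qquad\text{on }Q_k.$$

Each $\psi_l$ lies in $H_0^s(\Omega)$ and vanishes wherever a coordinate is an integer. We use three kinds of measurements:

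1. the Dirac measurements at all points;
2. $\partial_\tau T_ku(x)$, for each row $k$, each edge of $Q_k$ with direction $\tau$, and each of the $m+1$ points $x$ on that edge;
3. $\sum_kH_{kp}T_ku(p)$, for each column $p$.

The third kind forms $E$. At each point, discard redundant measurements of the second kind without changing the span of the first two kinds. These two kinds annihilate every $\psi_l$. The third-kind measurement at $p$ takes the value $H_{lp}$ on $\psi_l$, so it is independent of the others at $p$. The family is therefore admissible.

For (i), take $u=\sum_lw_l\psi_l$ and use bounded overlap of the supports.

For (ii), apply (B.1) on each edge of $Q_k$ with $g=\partial_\tau T_ku$ and $\sigma=s-2d-1$. The values of $T_ku$ at the vertices of $Q_k$ then differ by at most $C\Gamma^{-1}\|u\|_{H^s(Q_k)}$. Put $w_k=T_ku(k)$. By (A.2),

$$|y-H^Tw|^2\le C\Gamma^{-2}\sum_k\|u\|_{H^s(Q_k)}^2\le C\Gamma^{-2}\|u\|^2.\qquad∎$$

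### C.2. Circuits and a stable local code

Let $\mathcal S=\{1,\dots,n\}^{d-1}$. A *step* is a linear map on $\mathbb R^{\mathcal S}$ of the form

$$(Gz)(i)=\alpha_iz(i)+\beta_iz(i+e),\qquad|\alpha_i|,|\beta_i|\le1.$$

Here $e$ is a signed coordinate vector, the same for all $i$, and $\beta_i=0$ if $i+e\notin\mathcal S$. A step has norm at most $2$. A *circuit* consists of an input set $I\subset\mathcal S$ and steps $G_1,\dots,G_L$, with $G_1$ the identity.

Its *check matrix* $H$ acts on arrays $z=(z_0,\dots,z_L)$ and has the rows

$$z_0(i)\quad(i\notin I),\qquad\quad z_t(i)-(G_tz_{t-1})(i)\quad(i\in\mathcal S,\ 1\le t\le L).$$

Place $z_t(i)$ at the lattice point $(i,t)$. Assign the two types of rows to the cubes with lower corners $(i,-1)$ and $(i+\min(e,0),t-1)$, where the minimum is componentwise. After a translation into $\Omega$, this makes $H$ local.

Let $\hat z$ be the exact run of the circuit, with $\hat z_0=z_0$ on $I$ and $\hat z_0=0$ elsewhere. Propagating the residuals gives

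$$z_t-\hat z_t=W_tHz. \tag{C.1}$$

The matrix $W_t$ has at most $t+1$ nonzero blocks. Each consists of columns of a possibly empty product $G_t\cdots G_{t'+1}$.

**Lemma C.3.** *For each even $n$, there is a circuit with $L\le6dn$ and $\dim\ker H=(n/2)^{d-1}$, and a matrix $W$ with $\|W\|_{\rm Fro}^2\le Cn^{d+1}$, such that*

$$|z|\le|WHz|\qquad\text{whenever }\operatorname{nnz}(z)\le c_1n^d.$$

*Here $c_1>0$ depends only on $d$.*

*Proof.* Kashin's theorem [12] provides an isometry $O:\mathbb R^{n/2}\to\mathbb R^n$ with $\|Ox\|_1\ge c_0\sqrt n\,|x|$, where $c_0>0$ is absolute. Such inequalities tensorize. Indeed, if $\|O'x\|_1\ge c'|x|$, then Minkowski's inequality gives, for the entrywise $1$-norm,

$$\|O\Xi O'^T\|_1\ge c'\sum_i|(O\Xi)_{i,:}|\ge c'\Big(\sum_j\|(O\Xi)_{:,j}\|_1^2\Big)^{1/2}\ge c'c_0\sqrt n\,\|\Xi\|_{\rm Fro}.$$

Writing $n'=n^{d-1}$, we obtain

$$\|O^{\otimes(d-1)}x\|_1\ge c_0^{d-1}\sqrt{n'}\,|x|. \tag{C.2}$$

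Complete $O$ to an orthogonal matrix. Parallel Givens elimination [20] writes it, up to signs of its columns, as a product of at most $2n$ rounds of disjoint rotations of adjacent coordinates. The angles can be taken in $[-\frac\pi2,\frac\pi2]$, and the signs do not affect (C.2). Each round is a product of three steps, by the classical shear identity

$$\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}=\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sin\theta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}.$$

Take $I=\{1,\dots,n/2\}^{d-1}$. Apply these rounds along each of the $d-1$ axes, and finish with $n$ identity steps. The null space of $H$ consists of the exact runs, so it has dimension $|I|$.

Complete rounds are orthogonal, so every product of consecutive steps has norm at most $16$. Hence $\|W_t\|_{\rm Fro}^2\le Cn^d$.

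Suppose $\operatorname{nnz}(z)\le c_1n^d$, and let $x$ be its input. At least half of the last $n$ layers $z_t$ have at most $2c_1n'$ nonzeros. For such $t$ we have $\hat z_t=O^{\otimes(d-1)}x$. Splitting its $1$-norm according to the support of $z_t$, and using (C.1) and (C.2), gives

$$c_0^{d-1}\sqrt{n'}\,|x|\le\|\hat z_t\|_1\le\sqrt{2c_1n'}\,|x|+\sqrt{n'}\,|W_tHz|.$$

For small $c_1$, it follows that $n|x|^2\le C\sum_t|W_tHz|^2$. Therefore

$$|z|^2\le2|\hat z|^2+2|z-\hat z|^2\le C\sum_t|W_tHz|^2.$$

Let $W$ be a suitable constant multiple of the matrix obtained by stacking the $W_t$. ∎

### C.3. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Let $\mu=\min(\Gamma/\sqrt\kappa,n_0)$. If $\mu$ is bounded by a constant, the claim follows from $\operatorname{nnz}(F)\ge N$. Otherwise choose an even $n\in[c_2\mu/2,c_2\mu]$, where $c_2\le1/(7d)$ is a small constant.

Place at least $c(n_0/n)^d$ copies of the check matrix from Lemma C.3 in disjoint boxes of side $7dn$. Apply Proposition C.2 to their direct sum.

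Rescale $F$ so that $\Theta^{-1}\preceq FF^T\preceq\kappa\Theta^{-1}$. Fix one copy $H$. Let $f_j$ be the restriction of the $j$th column of $F$ to the corresponding members of $E$, and set $B=\sum_jf_jf_j^T$. By (2.2) and Proposition C.2,

$$HBH^T\preceq C\kappa\,\mathrm I,\qquad\quad y^TBy\ge c\Gamma^2|y|^2\quad(y\in\ker H). \tag{C.3}$$

Call $j$ *light* if $\operatorname{nnz}(f_j)\le c_1n^d$, and *heavy* otherwise. Lemma C.3 gives

$$\sum_{j\text{ light}}|f_j|^2\le\operatorname{tr}(WHBH^TW^T)\le C\kappa n^{d+1}.$$

Suppose there are fewer than $\frac12\dim\ker H$ heavy columns. Then some subspace of $\ker H$ of at least half its dimension is orthogonal to all heavy $f_j$. Summing the second inequality of (C.3) over an orthonormal basis of this subspace gives

$$\sum_{j\text{ light}}|f_j|^2\ge c\Gamma^2n^{d-1}.$$

Thus $\Gamma^2\le C\kappa n^2\le Cc_2^2\Gamma^2$, which is false for small $c_2$.

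So each copy has at least $cn^{d-1}$ heavy columns, and its rows of $F$ contain at least $cn^{2d-1}$ nonzeros. Different copies use different rows. Hence $\operatorname{nnz}(F)\ge cn_0^dn^{d-1}$. Since $n_0^d\asymp N/m$, the theorem follows. ∎

*Proof of Corollary 5.2.* For (a), let $h$ be small and $m=\lceil h^{-\eta}\rceil$. Take $\kappa=Cmh^{-d}$, with $C$ large enough that $\kappa\ge N$ for every admissible family on $X_{h,m}$. Then

$$\Gamma/\sqrt\kappa\ge cm^{\nu-2d-1}h^{d/2}\ge c/h.$$

Theorem 5.1 gives $\operatorname{nnz}(F)\ge ch^{-(2d-1)}$. Now $N\asymp h^{-d-\eta}$ and $\frac{2d-1}{d+\eta}\ge2-\frac1d-\eta$. Also $\delta\ge c/m\ge N^{-\eta}$ for small $h$.

For (b), apply Theorem 3.1(b) with $h=h_X$ and $m\le CN^{d\eta}$. A volume comparison gives $h^{-d}\le CN$. ∎

### C.4. Proof of Theorem 5.4

*Routing.* Let $n$ be the least power of two with $n^{d-1}\ge6k$. We first express any permutation of $\mathcal S$ by steps, using two sorting networks from [14, §5.3.4].

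Label the sites by the binary digits of their coordinates. Bitonic sorting of the destinations splits the permutation into $O(\log^2k)$ permutations, each acting within lines parallel to one axis. Odd–even transposition sorting splits each of these into $n$ rounds of disjoint adjacent swaps. A round of swaps takes three steps:

$$(v,w)\mapsto(v+w,w)\mapsto(v+w,v)\mapsto(w,v).$$

*The circuit.* We compute $(x,\lambda)\mapsto Ax-\lambda b$ in three stages.

1. Make one copy of an input for each nonzero entry that multiplies it, by repeated doubling.
2. Multiply the copies by the entries of $A$ and $-b$.
3. Add the terms of each row along a binary tree, setting sites to zero once they have been used.

Each round of doubling or addition consists of one permutation and one step. There are at most $2\lceil\log_2(k+1)\rceil$ such rounds. Thus $L=O(n\log^3k)$, and for large $k$ every product of consecutive steps has norm at most $k^3$. The last layer of an exact run holds $Ax-\lambda b$, padded with zeros.

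Append the rows $z_L(i)$ to the check matrix, assigned to the cubes with lower corners $(i,L)$. The resulting matrix $H$ is local for some $n_0=O(n\log^3k)$. Apply Proposition C.2 with $m=\lceil k^{\eta/2}\rceil$.

Both $N$ and the cost of the construction are $O(m(n\log^3k)^d)$, since each measurement has boundedly many coefficients given by fixed piecewise rational functions and the entries of $H$. For large $k$ this is at most $k^{d/(d-1)+\eta}$. Moreover $N\ge k$, so $\delta\ge c/m\ge N^{-\eta}$.

*Recovery.* Let $p\in E$ correspond to the input $\lambda$, and take $y=e_p$. The exact run $z^*$ with input $(A^{-1}b,1)$ lies in $\ker H$. It has $z_p^*=1$ and, since $L+1\le k^2$, it satisfies $|z^*|\le2k^{a+4}$. The distance from $e_p$ to $\operatorname{ran}H^T$ is at least $1/|z^*|$. By (2.2) and Proposition C.2(ii),

$$\vartheta:=(y^T\Theta^{-1}y)^{1/2}\ge c\,\Gamma k^{-a-4}.$$

If $\alpha$ satisfies (5.1), then $|\alpha|_\Theta\le\frac32\vartheta$ and $\alpha_p=y^T\alpha\ge\frac12\vartheta^2$. By (2.2) and Proposition C.2(i),

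$$w^TH\alpha_E\le C|w|\,|\alpha|_\Theta\qquad\text{for all }w.$$

Hence $z=\alpha_E/\alpha_p$ satisfies $|Hz|\le C/\vartheta$, and its input has the form $(x,1)$. By (C.1) and the appended rows,

$$|Ax-b|=|\hat z_L|\le|z_L|+|W_LHz|\le2k^4|Hz|.$$

It follows that $|x-A^{-1}b|\le Ck^{2a+8}/\Gamma$. The hypothesis on $\nu$ gives $\Gamma\ge k^{3a+9}$, so the error is at most $k^{-a}$ for large $k$. Computing $x$ from $\alpha$ takes at most $k$ divisions. ∎
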